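# How Hard Is It to Explain a Few Linear Models?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensembles of a constant number of linear models are known to be intractable to explain, while most explanations of a constant number of decision trees take polynomial time. The hardness proofs, however, use exponentially large weights. We study what remains when the weights are polynomially bounded. Our main result is a *transposition theorem*. Computing Shapley values or completion counts for $k$ such models is equivalent, under parameterized reductions, to counting completions for arbitrarily many models on $k\log L$ features, where $L$ is the input length. Both tasks are equivalent to counting Max-SAT solutions on $k\log L$ variables, with no bound on clause width. Consequently, for these queries linear ensembles *reduce to* tree ensembles, so the known separation disappears. For checking sufficient reasons, linear ensembles remain at least as hard as Max-SAT on $k\log L$ variables, which is not known to be in W[1]. The theorem also shows that Subset Sum solutions can be counted in time subexponential in the bit length of the target if and only if Max-SAT solutions can be counted in time subexponential in the number of variables.

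## 1 Introduction

An ensemble is usually harder to explain than the models it is built from. Bassan, Amir, Zehavi and Katz (2025) made this precise within the framework of Barceló et al. (2020), where a model counts as interpretable if explanations for it can be computed efficiently. One of their main conclusions concerns the number $k$ of base models. For fixed $k$, four of their five queries take polynomial time on decision trees, whereas all five are intractable on linear models.

The second half of this conclusion rests on weights with polynomially many bits. If the weights are integers of polynomial magnitude, dynamic programming over the $k$ weighted sums answers the same four queries in polynomial time for fixed $k$. This raises three questions. (i) What is the parameterized complexity of explaining $k$ linear models at this precision? (ii) Are they still harder to explain than $k$ trees? (iii) Can the dependence of dynamic programming on the weights be improved?

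**Our Contributions.** We settle (i) and (ii) for Shapley values and completion counts, and give conditional answers for the decision queries and for (iii). The main idea is that models and features can exchange roles. Call an ensemble *narrow* if its number of features is a parameter times the logarithm of its size. We show that a few linear models on many features can simulate any narrow majority ensemble of trees or polynomial-weight linear models. For counting, the converse holds too (Theorem 4.4).

### 1.1 Negative Complexity Corollaries

- **A few linear models can evaluate exponentially many clauses.** For each $\varepsilon>0$, a Max-SAT instance with $N$ variables and $2^{\varepsilon N}$ clauses of any width becomes an ensemble with a constant number of linear models and size $2^{O(\varepsilon N)}$. The reduction preserves the number of solutions.
- **Polynomial weights do not appear to bring sufficient reasons down to the level of trees.** Checking a sufficient reason is in coW[1] for $k$ trees. The same bound for linear models would reduce unrestricted CNF-SAT and Max-SAT on $k\log L$ variables to Clique (Theorem 5.2).
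- **Dynamic programming is optimal for one model unless Max-SAT can be solved faster.** Computing Shapley values in time $W^{\alpha}n^{O(1)}$, where $W$ is the total weight, gives time $2^{(\alpha+\varepsilon)N}$ for unrestricted Max-SAT, up to polynomial factors (Theorem 6.1).

### 1.2 Positive Complexity Corollaries

- **For Shapley values and completion counts, linear ensembles with polynomial weights are no harder than tree ensembles.** This holds for every voting rule and every product distribution (Theorem 5.2).
- **Faster counting for Max-SAT would give faster counting for Subset Sum.** The two problems have subexponential algorithms together or not at all (Corollary 4.5).

The main text gives the statements and proof sketches. The appendix contains complete proofs.

## 2 Preliminaries

**Complexity Classes.** We use the standard notions of FPT, W[1], and fpt many-one and Turing reductions (Flum & Grohe, 2006). A reduction is *parsimonious* if it preserves the number of solutions. All our reductions are deterministic. Given a parameter $\kappa$ and input length $L\ge2$, a quantity is *small* if it is at most $C(\kappa)L^{O(1)}$, where $C$ is computable and the exponent is an absolute constant. Logarithms are binary.

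A problem is *subexponential in* a quantity $p$ if one algorithm, given any integer $j\ge1$, solves it in time $C(j)2^{p/j}L^{O(1)}$. We allow inputs to be padded. A problem is then subexponential in $p$ exactly when it is FPT for the parameter $\kappa=\lceil p/\log L\rceil$. For one direction take $j=\kappa$. For the other, pad the input to length at least $2^{p/j}$. This is the usual miniaturization correspondence (Chen & Grohe, 2007).

**Setting.** Classifiers are functions $f:\{0,1\}^n\to\{0,1\}$. The input $(x_S;z_{\bar S})$ agrees with $x$ on $S$ and with $z$ elsewhere. We write $e(u)=\exp(2\pi\mathrm{i}u)$.

## 3 Base-Model and Explanation Types

### 3.1 Ensemble and Base-Model Types

A *linear model* outputs 1 on $z$ when $\langle w,z\rangle+b\ge0$. It is *unary* if $w$ and $b$ are integral and written in unary, which formalizes polynomially bounded weights. A *decision tree* tests one feature at each internal node and has Boolean leaves.

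A *majority ensemble* of $k$ models outputs 1 when at least $\lceil k/2\rceil$ of them do. The conjunction of $c$ models is therefore a majority ensemble once we add $c-1$ models that always output 0. Our hardness results use majority voting. Our upper bounds for $k$ linear models allow any voting rule $\{0,1\}^k\to\{0,1\}$, including weighted voting.

### 3.2 Explanation Types

Each query receives $f$ and an input $x$.

- **CSR (Check Sufficient Reason).** Given $S$, decide whether $f(x_S;z_{\bar S})=f(x)$ for all $z$.
- **MCR (Minimum Change Required).** Given $d$, decide whether changing at most $d$ features can change the prediction.
- **CC (Count Completions).** Given $S$, compute the fraction of $z$ with $f(x_S;z_{\bar S})=f(x)$.
- **SHAP.** Given a feature $i$ and a product distribution with rational marginals, put $v(S)=\mathbb E_z f(x_S;z_{\bar S})$ and compute

$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(v(S\cup\{i\})-v(S)\bigr).$$

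Since $\sum_i\phi_i=f(x)-\mathbb Ef$, SHAP under the uniform distribution determines $|f^{-1}(1)|$. So does CC with $S=\emptyset$.

## 4 Few Models vs. Few Features

Our reference problem is the following.

> **log-MaxSAT**
>
> **Input:** A list of clauses of any width on $N\ge1$ variables, with repetitions allowed, and an integer $s$.
>
> **Parameter:** $\kappa=\lceil N/\log L\rceil$.
>
> **Output:** *Yes* if some assignment satisfies at least $s$ clauses.

The counting version, #log-MaxSAT, asks for the number of such assignments. We also use a more flexible problem. A *score* is a function

$$G(y)=\sum_{j=1}^m g_j(\langle u_j,y\rangle),\qquad y\in\{0,1\}^N,$$

where $u_j\in\mathbb Z^N$ and $g_j$ is a table of integers indexed by $-\|u_j\|_1,\dots,\|u_j\|_1$. All numbers are written in unary. The problem **log-Score** asks whether $G(y)\ge s$ for some $y$, with the same parameter, and #log-Score counts such $y$. A clause is a function of a signed sum of variables, so log-MaxSAT reduces parsimoniously to log-Score.

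| Query | Binary weights (Bassan et al.) | Unary weights (this paper) |
|---|---|---|
| CSR | para-coNP-hard | complement is log-MaxSAT-hard; reduces to #log-MaxSAT |
| MCR | para-NP-hard | log-MaxSAT-hard; reduces to #log-MaxSAT |
| CC, SHAP | para-#P-hard | equivalent to #log-MaxSAT; reduce to tree ensembles |

*Table 1: Explaining $k$ linear models, parameterized by $k$.*

### 4.1 From Few Features to Few Models

**Proposition 4.1.** *From an instance $(G,s)$ of log-Score one can construct, in small time, a majority ensemble $f$ of at most $C(\kappa)$ unary linear models with $f(0)=0$ and $|f^{-1}(1)|=|\{y:G(y)\ge s\}|$.*

*Proof Sketch.* The ensemble has only $C(\kappa)$ weighted sums, of $O(\log L)$ bits each, so it cannot reserve even one bit for each term of $G$. We pack $y$ into a vector $\theta$ of $C(\kappa)$ integers by reading its bits as digits in a large base. On such integers, every function $e(\langle\beta,y\rangle)$ is very close to a short sum of characters of $\theta$. Hence $G$ becomes a sum of functions of linear forms in $\theta$.

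Adding a large quadratic makes each of these functions convex. Its value is then the best total gain from a set of independent yes/no choices, and these choices become the features. Their effect is recorded by just $C(\kappa)$ sums, however many terms $G$ has. The quadratic is subtracted separately. See Appendix B.

### 4.2 From Few Models to Few Features

**Proposition 4.2.** *CSR, MCR, CC and SHAP for $k$ unary linear models, under any voting rule, fpt Turing reduce to #log-Score.*

*Proof Sketch.* Each query reduces to expectations of an ensemble. Modulo a prime of polynomial size, Fourier inversion writes an expectation as a sum over $O(k\log L)$ bits, and each summand has one factor per feature. Discrete logarithms turn this product into a score. See Appendix C.

**Proposition 4.3.** *There is a parsimonious fpt reduction from log-Score to log-MaxSAT.*

*Proof Sketch.* We expand the score in functions $e(\langle\beta,y\rangle)$ and round each $\beta$ to a bounded denominator. A sparse polynomial corrects the rounding error. The rounded linear forms can all be evaluated from one shared set of $C(\kappa)\log L$ auxiliary variables. See Appendix D.

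### 4.3 The Transposition Theorem

These propositions give our main result, which is proved in Appendix E.

**Theorem 4.4.** *The following problems are equivalent under fpt Turing reductions.*

1. *CC for majority ensembles of $k$ unary linear models, with parameter $k$.*
2. *SHAP for the same ensembles, under either the uniform distribution or arbitrary product distributions.*
3. *CC for majority ensembles of any number of decision trees, or of any number of unary linear models, with parameter $\lceil n/\log L\rceil$.*
4. *#log-MaxSAT.*
5. *Counting the solutions of Subset Sum with target $t$, with parameter $\lceil\log(t+2)/\log L\rceil$.*

**Corollary 4.5.** *Counting Subset Sum solutions is subexponential in $\log t$ if and only if counting Max-SAT solutions is subexponential in $N$. If deciding Subset Sum is subexponential in $\log t$, then deciding Max-SAT is subexponential in $N$.*

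## 5 Tree Ensembles vs. Linear Model Ensembles

**Proposition 5.1.** *An instance of #log-MaxSAT can be solved in small time from the number of inputs accepted by one majority ensemble of $2\kappa-1$ decision trees.*

*Proof Sketch.* Each of $\kappa$ trees reads one block of variables. It then tests a set of auxiliary features for every clause that the block satisfies. The digits of the resulting count say how many assignments satisfy each number of clauses. Appendix F proves this and the next theorem.

**Theorem 5.2.** *Parameterize all ensembles by their number of models.*

1. *Each of CC and SHAP for unary linear ensembles fpt Turing reduces to each of CC and SHAP for tree ensembles.*
2. *log-MaxSAT fpt many-one reduces to MCR, and to the complement of CSR, for unary linear ensembles. If either problem is in W[1], then so is log-MaxSAT.*
3. *CSR for tree ensembles fpt many-one reduces to CSR for unary linear ensembles. A converse reduction would put log-MaxSAT in W[1].*

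If log-MaxSAT were in W[1], then FPT = W[1] would imply subexponential algorithms for unrestricted CNF-SAT and Max-SAT. To our knowledge, neither implication is known.

Bassan et al. also state that CC for $k$ trees is in #W[1]. We do not use this statement. Its proof counts tuples of compatible leaves, but different tuples represent different numbers of completions. By Proposition 5.1, the statement would reduce #log-MaxSAT to counting cliques, and we know of no such reduction.

## 6 Impact of the Weights on a Single Model

For one linear model with integer weights and $W=\|w\|_1$, dynamic programming computes CC, and SHAP under the uniform distribution, in time $Wn^{O(1)}$. A denser version of our encoding relates the exponent of $W$ to that of Max-SAT.

**Theorem 6.1.** *Let $0\le\alpha\le1$. Suppose that CC, or SHAP under the uniform distribution, can be computed for one linear model in time $W^\alpha n^{O(1)}$. Then for every $\varepsilon>0$, the solutions of a Max-SAT instance with $N$ variables and $m$ clauses of any width can be counted in time $2^{(\alpha+\varepsilon)N}(m+N)^{O_\varepsilon(1)}$.*

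*Proof Sketch.* We embed the assignments in a cyclic group of order only slightly above $2^N$ on the exponential scale. A sparse trigonometric polynomial is positive exactly at the solutions. Its moments determine the number of positive points, and they can be computed by counting subset sums. See Appendix G.

## 7 Practical Implications

A comparison of model families by the cost of explaining them should specify both the query and the precision of the weights. At polynomial precision, parameterized complexity gives no reason to prefer a few trees to a few linear models for exact Shapley values. It does give a conditional reason to prefer trees for checking sufficient reasons. Our reductions increase the parameter considerably, so they classify problems and are not meant as practical algorithms.

## 8 Related Work

The closest work is Bassan et al. (2025), which supplies the comparison we revisit and a pseudo-polynomial SHAP algorithm for one linear model. Ordyniak et al. (2024) study parameterized explanation problems for tree ensembles. Van den Broeck et al. (2022) relate SHAP to expectations under product distributions.

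Unary problems with few linear constraints are known to be W[1]-hard (Jansen et al., 2013; Ganian et al., 2017). Since Clique reduces to log-MaxSAT, Proposition 4.1 strengthens this for 0/1 programs. The upper bounds of Abboud et al. (2014) and Lohrey (2026) take the number of selected items as the parameter, whereas that number is unbounded here. Włodarczyk (2024) relates Subset Sum to 0/1 programs under reductions that allow the bit length to grow polynomially.

The tight lower bounds for Subset Sum of Cygan et al. (2016) and Abboud et al. (2022) start from bounded-size sets or bounded-width clauses. Subexponential algorithms for bounded-width satisfiability were reported in 2026. Kundu et al. (2026) discuss these reports and note that they do not by themselves cover unbounded width. Our reductions start from unrestricted formulas and do not depend on the status of those reports.

Several ingredients are classical. The orthogonal system in Lemma A.1 is a finite version of the Fourier bases for Cantor measures of Jorgensen and Pedersen (1998). Fourier inversion for Subset Sum appears in Lokshtanov and Nederlof (2010) and, modulo small primes, in Kane (2010). We also use the tabulation method of Arlazarov et al. (1970), the integral formula of Owen (1972), the width reduction of Schuler (2005), and the standard device of making a function convex by adding a quadratic.

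## 9 Limitations and Future Work

Our classification is exact only for the counting queries. MCR and the complement of CSR lie between log-MaxSAT and #log-MaxSAT, and we have not been able to place them in W[P]. We do not classify minimum sufficient reasons. We also do not prove that either comparison between trees and linear models is strict. Finally, Theorem 6.1 concerns counting. An equally tight reduction to the decision version of Subset Sum remains open.

## 10 Conclusion

For exact Shapley values and completion counts, a few linear models with polynomial weights are exactly as hard as counting Max-SAT solutions on logarithmically many variables. For these queries, their apparent disadvantage against trees comes from the size of the weights. For sufficient reasons, there is evidence of a disadvantage even at polynomial precision.

## References

- Abboud, A., Bringmann, K., Hermelin, D., and Shabtay, D. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Trans. Algorithms*, 2022.
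- Abboud, A., Lewi, K., and Williams, R. Losing weight by gaining edges. *ESA*, 2014.
- Arlazarov, V., Dinic, E., Kronrod, M., and Faradžev, I. On economical construction of the transitive closure of a directed graph. *Soviet Math. Doklady*, 1970.
- Barceló, P., Monet, M., Pérez, J., and Subercaseaux, B. Model interpretability through the lens of computational complexity. *NeurIPS*, 2020.
- Bassan, S., Amir, G., Zehavi, M., and Katz, G. What makes an ensemble (un) interpretable? *ICML*, 2025. arXiv:2506.08216.
- Chen, Y. and Grohe, M. An isomorphism between subexponential and parameterized complexity theory. *SIAM J. Comput.*, 2007.
- Cygan, M., et al. On problems as hard as CNF-SAT. *ACM Trans. Algorithms*, 2016.
- Flum, J. and Grohe, M. *Parameterized Complexity Theory*. Springer, 2006.
- Ganian, R., Ordyniak, S., and Ramanujan, M. S. Going beyond primal treewidth for (M)ILP. *AAAI*, 2017.
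- Jansen, K., Kratsch, S., Marx, D., and Schlotter, I. Bin packing with fixed number of bins revisited. *JCSS*, 2013.
- Jorgensen, P. and Pedersen, S. Dense analytic subspaces in fractal $L^2$-spaces. *J. Analyse Math.*, 1998.
- Kane, D. Unary Subset-Sum is in logspace. arXiv:1012.1336, 2010.
- Kundu, M., Panolan, F., Saurabh, S., Xue, J., and Zehavi, M. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668, 2026.
- Lohrey, M. Parameterized Subset Sum for integers and solvable permutation groups. arXiv:2611.27244, 2026.
- Lokshtanov, D. and Nederlof, J. Saving space by algebraization. *STOC*, 2010.
- Ordyniak, S., Paesani, G., Rychlicki, M., and Szeider, S. Explaining decisions in ML models: A parameterized complexity analysis. *KR*, 2024.
- Owen, G. Multilinear extensions of games. *Management Science*, 1972.
- Schuler, R. An algorithm for the satisfiability problem of formulas in conjunctive normal form. *J. Algorithms*, 2005.
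- Van den Broeck, G., Lykov, A., Schleich, M., and Suciu, D. On the tractability of SHAP explanations. *JAIR*, 2022.
- Włodarczyk, M. Does Subset Sum admit short proofs? arXiv:2409.03526, 2024.

# Appendix

Appendix A develops two expansions used in the proofs. Appendices B, C and D prove Propositions 4.1, 4.2 and 4.3. Appendix E proves Theorem 4.4 and Corollary 4.5. Appendix F proves the results of Section 5, and Appendix G proves Theorem 6.1.

## A Two Expansions

### A.1 Expanding in Characters of One Integer

**Lemma A.1.** *Let $M\ge2$, $B\ge4$ and $\ell\ge1$ be integers, and let $R=MB$. For $y\in\{0,\dots,M-1\}^\ell$ put $\theta(y)=\sum_{i=0}^{\ell-1}y_iR^i$. For every $\beta\in\mathbb R^\ell$ there are integers $a_\sigma$ and complex numbers $c_\sigma$, indexed by $\sigma\in\{0,\dots,M-1\}^\ell$, such that for all $y$,*

$$e(\langle\beta,y\rangle)=\sum_\sigma c_\sigma\,e\!\left(\frac{a_\sigma\theta(y)}{R^\ell}\right),\qquad |c_\sigma|\le\prod_{i:\,\sigma_i\ne0}\frac{2\pi}{B\min(\sigma_i,M-\sigma_i)}.$$

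*Proof.* We may assume $\beta\in[0,1)^\ell$. Define

$$d_i=\lfloor R\beta_i\rfloor,\qquad a_\sigma=\sum_{j=0}^{\ell-1}(d_j+B\sigma_j)R^{\ell-1-j}.$$

Discarding integer terms gives $e(a_\sigma\theta(y)/R^\ell)=e(\langle\beta^\sigma,y\rangle)$, where

$$\beta^\sigma_i=\sum_{j\ge i}(d_j+B\sigma_j)R^{i-j-1}.$$

The terms involving $d$ sum to a number in $[d_i/R,(d_i+1)/R)$, an interval that also contains $\beta_i$. The term involving $\sigma_i$ equals $\sigma_i/M$. The terms involving $\sigma_j$ with $j>i$ sum to at most $(R-B)/(R(R-1))\le1/R$. Hence

$$\beta_i^\sigma=\beta_i+\sigma_i/M+\delta_i^\sigma,\qquad|\delta_i^\sigma|\le2/R.$$

Put $D(u)=\frac1M\sum_{j=0}^{M-1}e(ju)$. Under the uniform distribution on $y$, the inner product of $e(\langle\beta,y\rangle)$ and $e(\langle\beta',y\rangle)$ is $\prod_iD(\beta_i-\beta_i')$.

If $\sigma\ne\sigma'$, let $i$ be the largest index at which they differ. Then $\beta_i^\sigma-\beta_i^{\sigma'}=(\sigma_i-\sigma_i')/M$, and $D$ vanishes there. The $M^\ell$ functions $e(\langle\beta^\sigma,y\rangle)$ are therefore an orthonormal basis, and the expansion holds with

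$$c_\sigma=\prod_iD(\beta_i-\beta_i^\sigma).$$

Every factor has modulus at most 1. If $\sigma_i\ne0$, put $h=\min(\sigma_i,M-\sigma_i)\ge1$. The corresponding factor has modulus

$$\frac{|\sin(\pi M\delta_i^\sigma)|}{M\,|\sin\pi(\sigma_i/M+\delta_i^\sigma)|}\le\frac{2\pi/B}{2(h-2/B)}\le\frac{2\pi}{Bh}.$$

Here we used that $|\sin\pi u|$ is at least twice the distance from $u$ to $\mathbb Z$. ∎

The formulas are explicit. In all applications $\beta$ is rational, and the coefficients can be computed to polynomially many bits in polynomial time.

### A.2 Expanding a Score

Fix a log-Score instance, so that $N\le\kappa\log L$. Apply the discrete Fourier transform to each table $g_j$, modulo its length $2\|u_j\|_1+1$. The tables have at most $L$ entries in total, each of absolute value at most $L$. This gives

$$G(y)=\sum_{\beta\in\mathcal B}\gamma_\beta\,e(\langle\beta,y\rangle),\qquad|\mathcal B|\le L,\quad|\gamma_\beta|\le L,\tag{1}$$

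where $\mathcal B$ is a list of rational vectors.

Choose an integer $b\ge2$, depending only on $\kappa$, such that the binary entropy of $1/b$ is at most $1/\kappa$. Put $B=2^{5b+3}$. Call $\sigma\in\{0,1\}^N$ *light* if its number $|\sigma|$ of ones is at most $(\kappa/b)\log L$. By the entropy bound on binomial sums, there are at most $L$ light vectors. Moreover,

$$\sum_{\sigma\text{ not light}}(8/B)^{|\sigma|}\le2^{\kappa\log L}\cdot2^{-5\kappa\log L}\le L^{-4}.\tag{2}$$

Suppose that each $e(\langle\beta,y\rangle)$ in (1) is expanded into terms indexed by $\sigma$, of modulus at most $(8/B)^{|\sigma|}$. Keeping only the light terms then leaves at most $L^2$ terms and changes $G(y)$ by at most $L^{-2}\le1/4$.

## B Proof of Proposition 4.1

**Step 1: Packing the variables.** Put $R=2B$, $\ell=\lceil\log_RL\rceil$ and $q=R^\ell\le RL$. Split $y$ into $r\le\kappa\log R+1$ blocks of at most $\ell$ bits. Let $\theta_t$ be the integer whose base-$R$ digits are the bits of block $t$, and let $\Theta_t\subseteq\{0,\dots,q-1\}$ be its set of possible values. The map $y\mapsto\theta$ is a bijection onto $\Theta_1\times\dots\times\Theta_r$.

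Apply Lemma A.1 with $M=2$ to each block and multiply the expansions. A shorter block has a modulus that divides $q$. Thus $e(\langle\beta,y\rangle)$ is a sum of terms $c_\sigma e(\langle a,\theta\rangle/q)$ with $a\in\{0,\dots,q-1\}^r$ and $|c_\sigma|\le(8/B)^{|\sigma|}$.

By Appendix A.2, we obtain at most $L^2$ pairs $(a_j,\gamma_j)$ with $|\gamma_j|\le L$ and

$$\Bigl|G(y)-\sum_j\operatorname{Re}\bigl(\gamma_j\,e(\langle a_j,\theta\rangle/q)\bigr)\Bigr|\le\frac14.$$

Each $\langle a_j,\theta\rangle$ lies in $\{0,\dots,Z\}$, where $Z=rq^2$. Put $K=8L^2$. For each $z$ in this range, compute an integer $h_j(z)$ within 1 of $K\operatorname{Re}(\gamma_je(z/q))$. Define

$$H(\theta)=\sum_jh_j(\langle a_j,\theta\rangle),\qquad s'=Ks-K/2.$$

Then $|H(\theta)-KG(y)|\le3K/8$. Since $G$ is integer valued,

$$G(y)\ge s\iff H(\theta)\ge s'.\tag{3}$$

**Step 2: Evaluating $H$ by independent choices.** Put

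$$\Gamma=1+|s'|+\sum_j\max_z|h_j(z)|,\qquad Q(\theta)=4\Gamma\sum_j\langle a_j,\theta\rangle^2.$$

For each $j$ and $0\le z<Z$, introduce a Boolean feature $\xi_{j,z}$ with gain

$$d_{j,z}(\theta)=h_j(z+1)-h_j(z)+4\Gamma\bigl(2\langle a_j,\theta\rangle-2z-1\bigr).$$

This gain is at least $2\Gamma$ if $z<\langle a_j,\theta\rangle$, and at most $-2\Gamma$ otherwise. Consider the inequality

$$\sum_{j,z}\xi_{j,z}\,d_{j,z}(\theta)-Q(\theta)+\sum_jh_j(0)\ \ge\ s'.\tag{4}$$

For fixed $\theta$, its left side has a unique maximizer, which sets $\xi_{j,z}=1$ exactly when $z<\langle a_j,\theta\rangle$. The differences of $h_j$ telescope, and $\sum_{z=0}^{u-1}(2u-2z-1)=u^2$. The maximum is therefore $H(\theta)$.

Every other $\xi$ gives at most $H(\theta)-2\Gamma$, which is less than $s'$. So (4) has exactly one solution $\xi$ if $H(\theta)\ge s'$, and none otherwise.

**Step 3: Linearizing.** The left side of (4) has the form

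$$v_0(\xi)+\sum_{t=1}^r\theta_tv_t(\xi)-\sum_{t\le t'}Q_{tt'}\theta_t\theta_{t'}.$$

Here $v_0$ is affine with integer coefficients, the $Q_{tt'}$ are integers, and

$$v_t(\xi)=8\Gamma\sum_{j,z}a_{j,t}\,\xi_{j,z}\in\{0,\dots,V\},\qquad V=8\Gamma qL^2Z.$$

A *selector* over a finite set $\Omega$ is a group of Boolean features $(p_\omega)_{\omega\in\Omega}$ together with the equation $\sum_\omega p_\omega=1$. Any integer function $\varphi$ of the selected element is then the linear form $\sum_\omega\varphi(\omega)p_\omega$. We use two kinds of selectors.

- For each $t$, select a pair $(\theta_t,\nu_t)\in\Theta_t\times\{0,\dots,V\}$ and impose the equation $\nu_t=v_t(\xi)$.
- For each $t<t'$, select a pair in $\Theta_t\times\Theta_{t'}$ and impose two equations saying that it equals $(\theta_t,\theta_{t'})$.

Each of $\theta_t\nu_t$, $\theta_t^2$ and $\theta_t\theta_{t'}$ is a function of one selected element, so (4) becomes linear. We have $O(r^2)$ linear equations and one linear inequality. The number of features and all coefficients are small.

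The pair $(\theta,\xi)$ determines every selector. By (3) and Step 2, the Boolean solutions of this system are in bijection with $\{y:G(y)\ge s\}$.

**Step 4: Forming the ensemble.** Replace each equation by two inequalities and regard each inequality as a linear model. Let $f$ be their conjunction, written as a majority ensemble. The zero input violates a selector equation, so $f(0)=0$. ∎

## C Proof of Proposition 4.2

**Reducing the queries to expectations.** It suffices to compute $\mathbb Ef$ under product distributions with rational marginals $p_1,\dots,p_n$.

CC is determined by such an expectation with marginals in $\{0,\frac12,1\}$, and CSR asks whether CC equals 1. For MCR, add one unary linear model that tests whether $z$ is within Hamming distance $d$ of $x$. Change the voting rule so that it accepts when this test succeeds and $f(z)\ne f(x)$. The answer is *Yes* exactly when the uniform expectation is positive.

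For SHAP, the coefficient of a set $S$ equals $\int_0^1t^{|S|}(1-t)^{n-1-|S|}\,dt$. Hence $\phi_i=\int_0^1(E_1(t)-E_0(t))\,dt$, where $E_0$ and $E_1$ are expectations of $f$. In both, each feature $j\ne i$ has marginal $tx_j+(1-t)p_j$. Feature $i$ has marginal $x_i$ in $E_1$ and $p_i$ in $E_0$. The integrand is a polynomial of degree at most $n-1$, so $n$ evaluations at rational points of $[0,1]$ determine it.

**Reducing an expectation to scores.** Let $w_1,\dots,w_k$ be the weight vectors and let $W=\max(1,\max_j\|w_j\|_1)$. Write $a_i=(w_{1,i},\dots,w_{k,i})$ for the weights of feature $i$. Write $p_i=u_i/D$ with a common denominator $D\ge2$.

We sum over the at most $2^k$ patterns of votes that the voting rule accepts. One pattern specifies sets $I_j\subseteq\{-W,\dots,W\}$, and we must compute

$$E=D^n\Pr\bigl[\langle w_j,z\rangle\in I_j\text{ for all }j\bigr].$$

This is an integer in $[0,D^n]$. By the Chinese remainder theorem, it suffices to compute it modulo the first $\lceil n\log D\rceil+1$ primes above $2W+1$. These primes have polynomial magnitude.

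Fix such a prime $P$, put $q=P-1$, and find a generator $\omega$ of $\mathbb F_P^*$. For $|v|\le2W<q$, the sum $\sum_{\theta=0}^{q-1}\omega^{\theta v}$ equals $-1$ if $v=0$ and equals 0 otherwise. Therefore

$$E\equiv(-1)^k\sum_{\theta\in\{0,\dots,q-1\}^k}\ \prod_{j=1}^k\Bigl(\sum_{v\in I_j}\omega^{-\theta_jv}\Bigr)\prod_{i=1}^n\bigl(D-u_i+u_i\omega^{\langle a_i,\theta\rangle}\bigr)\pmod P.$$

Write each $\theta_j$ with $\lambda=\lceil\log q\rceil$ bits. Declare the $j$-th factor of the first product to be zero when $\theta_j\ge q$. The sum now ranges over all $y\in\{0,1\}^{k\lambda}$. Each of the $n+k$ factors is a function of one integer linear form in $y$, whose coefficients have polynomial magnitude.

Replace each nonzero value of a factor by its discrete logarithm in $\{0,\dots,q-1\}$, and each zero value by $\Lambda=(n+k)q$. The sum of the resulting tables is a score $G$. The product at $y$ is $\omega^{G(y)}$ if $G(y)<\Lambda$, and zero otherwise. Thus

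$$E\equiv(-1)^k\sum_{s=0}^{\Lambda-1}\omega^s\,|\{y:G(y)=s\}|\pmod P.$$

Each count is the difference of two #log-Score answers. The instances have polynomial length, which is at least $2^\lambda$, so their parameter is at most $k$. ∎

## D Proof of Proposition 4.3

Start from (1). For each $\beta\in\mathcal B$, write $\beta_i\equiv d_i/B+\delta_i\pmod1$ with $d_i\in\{0,\dots,B-1\}$ and $0\le\delta_i<1/B$. Put $\eta_i=e(\delta_i)-1$, so that $|\eta_i|\le8/B$. Since $y$ is Boolean,

$$e(\langle\beta,y\rangle)=e(\langle d,y\rangle/B)\sum_{\sigma\in\{0,1\}^N}\ \prod_{i:\,\sigma_i=1}\eta_iy_i.$$

By Appendix A.2, keeping only the light $\sigma$ approximates $G$ within $1/4$, using at most $L^2$ terms.

Split the variables into groups of at most $t=\kappa\log B$ variables, using $g=\lceil N/t\rceil\le\log_BL+1$ groups. For every group $J$, every $d\in\{0,\dots,B-1\}^J$ and every residue $\rho$ modulo $B$, introduce a variable

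$$Y_{J,d,\rho}=\mathbf 1\bigl[\langle d,y_J\rangle\equiv\rho\pmod B\bigr].$$

There are at most $gB^{t+1}\le C(\kappa)\log L$ new variables, and they serve all $\beta$ at once. Each definition can be written as at most $2^t$ clauses, which we call *hard*. When the hard clauses hold,

$$e(\langle d,y\rangle/B)=\sum_{(\rho_J)}e\Bigl(\sum_J\rho_J/B\Bigr)\prod_JY_{J,d_J,\rho_J}.$$

This sum has $B^g\le BL$ terms. Taking real parts, $G$ is within $1/4$ of a combination of at most $BL^3$ conjunctions, with real coefficients of absolute value at most $L$.

Multiply by $K=8BL^3$ and replace each coefficient by an integer within 1 of it. As in (3), the condition $G(y)\ge s$ becomes a threshold condition on an integer combination of conjunctions.

The identity

$$l_1\wedge\dots\wedge l_h=1-\sum_{j=1}^h(l_1\wedge\dots\wedge l_{j-1}\wedge\neg l_j)$$

removes all positive coefficients, apart from a constant. A conjunction with coefficient $-c<0$ equals $-c$ plus $c$ times its negation, and that negation is a clause. The condition therefore says that at least $s''$ out of a small number $m'$ of *soft* clauses hold. We may assume $0\le s''\le m'+1$.

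Include $m'+1$ copies of each hard clause, and set the threshold to $s''$ plus the total number of these copies. An assignment that violates a hard clause cannot reach this threshold. Each $y$ has exactly one extension satisfying the hard clauses, so the reduction is parsimonious. After padding the output to length at least $L$, its parameter is bounded by a function of $\kappa$. ∎

## E Proof of Theorem 4.4 and Corollary 4.5

**Problems 1, 2 and 4.** Problem 4 reduces to #log-Score, and Proposition 4.3 gives the converse. Proposition 4.1 reduces #log-Score to computing $|f^{-1}(1)|$, and hence to CC and to SHAP under the uniform distribution. Proposition 4.2 reduces CC, and SHAP under arbitrary product distributions, back to #log-Score.

**Problem 3.** The number of votes in such an ensemble is a score. Indeed, a unary linear model is a table applied to a linear form. A tree is the sum of the indicators of its accepting paths, and each indicator is a function of a signed sum of features. This remains true after the features in $S$ are fixed, so problem 3 reduces to #log-Score.

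Conversely, take a Max-SAT instance with $m$ clauses and $0\le s\le m+1$. Each clause is both a decision tree of linear size and a linear model with weights in $\{-1,0,1\}$. Add $m+1-s$ models that always output 1 and $s$ models that always output 0. The majority accepts exactly when at least $s$ clauses hold. In both directions we pad so that the input does not become shorter.

**Problem 5.** Take the system from Step 3 of Appendix B. Turn its inequality into an equation by using a selector for the slack. This preserves the number of solutions and gives $c\le C(\kappa)$ equations $E_j=0$.

Choose a small integer $A$ with $|E_j|<A$ on all Boolean inputs. The system is equivalent to the single equation $\sum_jA^jE_j=0$, because the first nonzero $E_j$ cannot be divisible by $A$. Complement the variables that have negative coefficients. If the resulting target is negative, there are no solutions. Otherwise we have a Subset Sum instance whose target has at most $C(\kappa)\log L$ bits. We pad it to length at least $L$. This is a parsimonious fpt reduction from log-Score.

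Conversely, take a Subset Sum instance with $n$ items and parameter $\kappa$, and discard the items above the target. Write all numbers in base $L$, using $\kappa+1$ digits. Use one equation for each digit and one selector over $\{0,\dots,n\}$ for each carry, with the first and last carries set to zero. A subset determines its carries. We obtain $O(\kappa)$ equations with polynomially bounded coefficients and the same number of solutions. Their conjunction is an ensemble as in problem 1.

The first part of Corollary 4.5 follows from the equivalence of problems 4 and 5 and the correspondence in Section 2. The second part follows from the parsimonious reduction to Subset Sum. ∎

## F Proof of Proposition 5.1 and Theorem 5.2

**Proposition 5.1.** Let the instance have $m$ clauses, and let $\operatorname{sat}(y)$ be the number that $y$ satisfies. Split the variables into $\kappa$ blocks of size at most $\lceil\log L\rceil$. For each clause introduce $N+1$ auxiliary features.

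Tree $t$ first reads all variables in block $t$. It then reads the auxiliary features of every clause that this block satisfies. It rejects at the first zero among them and accepts if there is none. Each tree has polynomial size.

The conjunction of the trees accepts exactly when all auxiliary features of all satisfied clauses equal 1. The number of accepted inputs is therefore

$$\sum_{y\in\{0,1\}^N}2^{(N+1)(m-\operatorname{sat}(y))}.$$

There are fewer than $2^{N+1}$ assignments. So the digits of this number in base $2^{N+1}$ are the counts $|\{y:\operatorname{sat}(y)=j\}|$. Adding $\kappa-1$ trees that always output 0 makes the conjunction a majority ensemble. ∎

**Theorem 5.2.** Part 1 follows by composing Propositions 4.2, 4.3 and 5.1.

For part 2, take the ensemble of Proposition 4.1 and $x=0$. The Max-SAT instance has a solution exactly when the empty set is not a sufficient reason. This in turn holds exactly when MCR with $d=n$ has answer *Yes*.

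For part 3, CSR for $k$ decision trees is in coW[1] (Bassan et al., 2025). Clique reduces to log-MaxSAT as follows. Encode each of the $h$ clique vertices with $\lceil\log|V|\rceil$ bits. For each two positions, add one clause excluding each pair of bit strings that does not name two adjacent vertices, and require all clauses to hold. Together with part 2, this gives the reduction from trees to linear models. A converse reduction would put the complement of CSR for unary linear ensembles in W[1], and part 2 applies again. ∎

## G Proof of Theorem 6.1

The assumed algorithm computes $|f^{-1}(1)|$ for one linear model. Subtracting the answers for two consecutive thresholds counts the subsets with a prescribed sum, in time $W^\alpha n^{O(1)}$.

**Parameters.** Fix $\rho>0$ with $1/\rho$ an integer, to be chosen at the end. Choose a multiple $t$ of $1/\rho$ so large that $M=2^t$ and $B=M^\rho$ satisfy

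$$B\ge4,\qquad M^{\rho^2/4}\ge2,\qquad\eta:=\frac{4\pi(1+\ln M)}{B}\le M^{-\rho/2}.$$

We may assume that $N$ is large and, after adding dummy variables, divisible by $t$. Put

$$\ell=N/t,\qquad R=MB,\qquad T=R^\ell=2^{(1+\rho)N},\qquad w=\lfloor\rho^2\ell/16\rfloor.$$

Below, the constants in $2^{O(\rho N)}$ do not depend on $\rho$ or $t$.

**Step 1: Reducing the width.** While some unresolved clause has more than $w$ literals, choose $w$ of them and branch.

- In the first branch their disjunction holds. Record it as a hard clause and mark the original clause as satisfied.
- In the second branch all of them are false. Record hard unit clauses and simplify the unresolved clauses.

The branches partition the assignments. Any path takes the first branch at most $m$ times and the second at most $N/w=O_\rho(1)$ times. There are thus $m^{O_\rho(1)}$ leaves. At each leaf we enforce the hard clauses by repetition, as in Appendix D.

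It therefore suffices to treat instances of width at most $w$, whose number of clauses we again call $m$. We may assume $0\le s\le m+1$. We may also assume $m\le2^{\rho^2N/16}$, since otherwise exhaustive search takes time $m^{O_\rho(1)}$.

**Step 2: A sparse polynomial on the assignments.** View an assignment as $y\in\{0,\dots,M-1\}^\ell$. Each clause depends on at most $w$ coordinates. Hence $\operatorname{sat}(y)$ is a sum of at most $mM^w\le2^{\rho^2N/8}$ characters of $\mathbb Z_M^\ell$, with coefficients of modulus at most 1.

Expand each character by Lemma A.1, and keep the $\sigma$ with at most $\rho\ell$ nonzero entries. This keeps at most $2^\ell M^{\rho\ell}\le2^{2\rho N}$ terms. The bounds in the lemma, summed over the nonzero values of one entry, total at most $\eta$. So the error for each character is at most

$$2^\ell\eta^{\rho\ell}\le2^{-\rho^2N/4}.$$

Taking real parts, we obtain a real trigonometric polynomial $F_0$ on $\mathbb Z_T$ with

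$$\bigl|F_0(\theta(y))-(\operatorname{sat}(y)-s+\tfrac12)\bigr|\le\tfrac18.$$

It has $2^{O(\rho N)}$ terms, and the moduli of its coefficients sum to at most $2^{3\rho N}$.

**Step 3: Excluding the other residues.** Fix a real trigonometric polynomial $\psi:\mathbb R/\mathbb Z\to[0,1]$, with coefficients in $\mathbb Q(\mathrm i)$, such that

$$\psi\le\tfrac13\ \text{ on }\Bigl[0,\tfrac{M-1/2}{R}\Bigr],\qquad\psi\ge\tfrac23\ \text{ on }\Bigl[\tfrac MR,1-\tfrac1{2R}\Bigr].$$

It exists by the Weierstrass theorem, because the two arcs are closed and disjoint. It depends only on $\rho$ and $t$.

Suppose that the base-$R$ digits of $\theta$ below position $i$ are all less than $M$. These digits contribute less than $1/(2R)$ to the fractional part of $\theta/R^{i+1}$. That fractional part therefore lies in the first arc if digit $i$ is less than $M$, and in the second arc otherwise. With $J=\lceil10\rho N\rceil$, put

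$$F(\theta)=F_0(\theta)-\sum_{i=0}^{\ell-1}\bigl(2\psi(\theta/R^{i+1})\bigr)^J.$$

If $\theta=\theta(y)$ for some $y$, the subtracted sum is at most $\ell(2/3)^J\le1/8$. Otherwise, the lowest digit of $\theta$ that is at least $M$ contributes at least $(4/3)^J\ge2^{3\rho N}+1$. Hence $F\ge1/4$ at the encodings of solutions, and $F\le-1/4$ everywhere else.

Each subtracted power has $O_\rho(J)$ Fourier coefficients, of modulus at most $2^J$. So the number of terms of $F$ and the moduli of its coefficients are still $2^{O(\rho N)}$.

Multiply $F$ by a sufficiently large integer of size $2^{O(\rho N)}$. Round its coefficients to Gaussian integers, preserving conjugate symmetry, and split each of them into units. This gives a real function

$$\tilde F(\theta)=\sum_{l=1}^A\mathrm i^{\tau_l}\,e(\nu_l\theta/T),\qquad A=2^{O(\rho N)},\quad\tau_l\in\{0,1,2,3\},\quad0\le\nu_l<T,$$

which has the same sign as $F$ and satisfies $1\le|\tilde F|\le A$.

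**Step 4: Counting by moments.** Let $\Phi(u)$ be the probability that a binomial variable with $D$ trials and success probability $\frac12+\frac u{2A}$ exceeds $D/2$. This is an explicit rational polynomial of degree at most $D$. Take $D=\lceil2A^2\ln(3T)\rceil=2^{O(\rho N)}$.

By Hoeffding's inequality, $\Phi(u)$ is within $1/(3T)$ of $\mathbf 1[u>0]$ whenever $1\le|u|\le A$. The number of solutions is therefore the integer nearest to $\sum_\theta\Phi(\tilde F(\theta))$. It suffices to compute, for $1\le j\le D$, the moments

$$\sum_{\theta\in\mathbb Z_T}\tilde F(\theta)^j=T\sum_{\substack{(l_1,\dots,l_j)\\ \nu_{l_1}+\dots+\nu_{l_j}\equiv0\ (\mathrm{mod}\ T)}}\mathrm i^{\tau_{l_1}+\dots+\tau_{l_j}}.$$

For this we count the $j$-tuples with a prescribed $\nu$-sum in $\{0,T,\dots,(j-1)T\}$ and a prescribed $\tau$-sum in $\{0,\dots,3j\}$.

Make $\lambda$ copies of each index $l$. The number of $j$-element subsets of copies with the prescribed sums is

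$$\sum_\mu\prod_l\binom\lambda{\mu_l},$$

where $\mu$ ranges over the multiplicity vectors of total $j$ that have these sums. This is a polynomial in $\lambda$ of degree at most $j$. Its coefficient of $\lambda^j$ is the desired number of tuples divided by $j!$, so the values at $\lambda=1,\dots,j+1$ suffice.

Each value is one Subset Sum count. To see this, put $U=4(D+1)A$ and give each copy of $l$ the weight $1+U\tau_l+U^2\nu_l$. The cardinality and the $\tau$-sum of every subset are below $U$. The total weight of a subset therefore determines its cardinality and both sums.

We make $2^{O(\rho N)}$ queries. Each has $2^{O(\rho N)}$ items and total weight $W\le2^{(1+O(\rho))N}$. All other computations take time $2^{O(\rho N)}$. The total time is $2^{(\alpha+O(\rho))N}$ for each instance from Step 1, where the constant depends only on the assumed algorithm. Choosing $\rho$ sufficiently small in terms of $\varepsilon$ completes the proof. ∎
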